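# SEMI-SUPERVISED INFERENCE OF THE MEAN WITHOUT A CONSISTENT SLOPE: THE OPTIMAL MODEL-LEAN VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for the mean of a response from $n$ labeled and $m$ unlabeled observations when the population slope cannot be estimated consistently. The cross-fitted estimator of Zhang and Bradic pays in full for any linear signal that its learner misses. We add a correction that recovers the largest possible part of that signal. The corrected estimator is asymptotically normal, yields asymptotically exact confidence intervals, and is asymptotically never less precise than the original. We assume $2+c$ moments and a condition on the norm of the standardized covariates, but no linear model, sparsity, homoscedasticity, Gaussianity or independence of coordinates. The optimal variance is given by an explicit quadratic equation, and a lower bound over all estimators shows that its constant is exact.

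Keywords: Model-lean, Proportional asymptotics, Minimax variance, U-statistics.

## 1. INTRODUCTION

Covariates are often cheap to record while responses are expensive. Unlabeled covariates can then sharpen inference for $\theta=\mathbb EY$, to the extent that their relation to the response can be learned.

Let $\beta^*$ be the population least-squares slope, with explained variance $b^2$ and unexplained variance $\sigma_\varepsilon^2$. Zhang and Bradic (2019, Theorem 1) prove that a cross-fitted estimator of $\theta$ is asymptotically normal under $2+c$ moments, provided that $\|\hat\beta-\beta^*\|_2=o_P(1)$. In the journal version (Zhang and Bradic, 2022), the variance is $\sigma_\varepsilon^2+\tau b^2$, where $\tau=\lim n/(n+m)$.

The consistency requirement excludes a common situation. When the dimension $p$ is comparable to $n$ and the signal is spread over many small coefficients, no consistent estimator of $\beta^*$ exists. A sparse learner may find the large coefficients, but it leaves a dense remainder.

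We determine the optimal variance in this situation. Suppose that the learner leaves a linear signal of variance $\delta^2$, and that the squared norm of the standardized covariates is close to $p\sim\gamma n$, with $\tau\gamma<1$. Cross-fitting then has variance $\sigma_\varepsilon^2+\tau b^2+(1-\tau)\delta^2$. Up to an arbitrarily small tolerance, we replace $\delta^2$ by the root $e\in[0,\delta^2]$ of
$$\gamma(\delta^2-e)\{\sigma_\varepsilon^2+(1-\tau)e\}=(1-\tau\gamma)\delta^2e,$$
and we show that no estimator does better in the worst case. The case $\delta=0$ is the result of Zhang and Bradic. For every $\delta>0$ the improvement is strict, even when $p>n$. The learner may be identically zero, so no structure on $\beta^*$ is required.

### 1.1. Related Work

Zhang, Brown and Cai (2019) give model-lean inference for $p=o(\sqrt n)$. Zhang and Bradic (2022), Kim et al. (2024), Zrnic and Candès (2024) and Lee and Kim (2026) allow general learners that are consistent or stable. Their variances contain the whole residual variance of the limiting predictor. Fava (2026) obtains normal limits for cross-fitting under nonregularity, using stability and locality conditions.

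For Gaussian linear models, Wager et al. (2016) express the variance of regression adjustment through prediction risk, and evaluate it for ridge regression when $p\asymp n$. Dicker (2016) shows that ridge regression is asymptotically minimax over spheres for Gaussian designs with known covariance. At $\tau=0$, our $e$ is that ridge risk.

The closest model-free results concern randomized experiments. Lu, Yang and Wang (2023) and Zhao et al. (2024) analyze second-order corrections built from the hat matrix when $p\asymp n$. The estimator of Lu, Yang and Wang improves on no adjustment only when the signal exceeds a threshold. Gu, Liu and Ma (2025) and Song (2025) reach the oracle variance in regimes with $p=o(n)$.

Our main contribution is to attain the exact minimax constant with non-Gaussian covariates and a misspecified regression, together with valid intervals.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or array and for the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. The matrix $M^\circ$ is $M$ with its diagonal set to zero. The covariate $X\in\mathbb R^{p-1}$ has mean $\mu$ and covariance $\Sigma\succ0$, and $Z=\Sigma^{-1/2}(X-\mu)$. All distributions may depend on $n$. Throughout,
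$$\tau_n=n/(n+m)\to\tau\in[0,1),\qquad p/n\to\gamma_0\in[0,\infty].$$

### 1.3. Organization

Section 2 constructs the estimator and its confidence interval. Section 3 states the main theorem and the lower bound. Section 4 discusses limitations. All proofs are in Appendix A.

## 2. EFFICIENT ESTIMATION OF THE MEAN

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, and independent covariates $X_{n+1},\dots,X_{n+m}$ with the same marginal law. Fix $K\ge2$, assumed for convenience to divide $n$ and $m$. Split both samples into $K$ equal folds. Let $I_k$ be the $k$th labeled fold, and let $J_k$ be its union with the $k$th unlabeled fold. Let $\hat g^{(-k)}$ be a learner trained on the $n_0=n(1-1/K)$ labeled pairs outside $I_k$. The estimator of Zhang and Bradic (2022) is
$$\hat\theta_0=\frac1K\sum_{k=1}^K\Big[\frac1{|J_k|}\sum_{i\in J_k}\hat g^{(-k)}(X_i)+\frac1{|I_k|}\sum_{i\in I_k}\{Y_i-\hat g^{(-k)}(X_i)\}\Big].$$

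Let $g$ be the limit of the learner, normalized so that $\mathbb Eg(X)=\theta$. Write
$$y=Y-g(X)=\ell(X)+\varepsilon,$$
where $\ell$ is the $L_2$ projection of $y$ on affine functions of $X$. Thus $\mathbb E\varepsilon=0$ and $\mathbb E\varepsilon Z=0$. We do not assume $\mathbb E(\varepsilon\mid X)=0$.

### 2.1. A correction along paths

Fix an integer $L\ge2$. Put
$$N=\min(n+m,Ln),\qquad \pi=(n-n^{2/3})/N.$$
Draw $n'\sim\mathrm{Bin}(N,\pi)$ independently of the data, and for $i\le N$ set
$$D_i=1\{i\le n'\},\qquad \xi_i=D_i/\pi-1.$$
This is the coupling of Hájek (1960). After a uniformly random relabeling of the first $N$ units, the $D_i$ are i.i.d. Bernoulli$(\pi)$ and independent of the data. We write $\mathrm{Var}_D$ for variance under this law.

Let $H$ be the $N\times N$ hat matrix of the rows $(1,X_i^\top)$, $i\le N$. Define
$$G=H^\circ\circ H^\circ,\qquad F=(I-G^2)^{L^4},\qquad B_a=\{F(I-aH^\circ)\}^\circ$$
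for $a\in\{1/L,2/L,\dots,L\}$, and let $B_0=0$. For $w\in\mathbb R^N$ and $B=B_a$, put
$$\Delta_a(w)=\frac1N\sum_{k=1}^L\ \sum_{i_1,\dots,i_k,j\ \text{distinct}}\xi_{i_1}B_{i_1i_2}\,\xi_{i_2}B_{i_2i_3}\cdots\xi_{i_k}B_{i_kj}\,\frac{D_j}{\pi}w_j, \tag{1}$$
$$T_a(w)=N^{-1}\sum_j\xi_jw_j+\Delta_a(w).$$
The statistic (1) uses only labeled coordinates of $w$, and it has mean zero for every fixed $w$. Chains over distinct indices are familiar from higher-order influence functions (Robins et al., 2008) and from Kong and Valiant (2018).

The parameter $a$ controls shrinkage, and $F$ protects against misspecification. A path is correlated with its own reversal, which adds terms of the form $w^\top G^jw$ to the variance. These need not vanish in a misspecified model; the second-order term appears in Lu, Yang and Wang (2023). The filter $F$ suppresses them at every order, without enlarging the leading terms.

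### 2.2. Inserting the learner

We would like to add $\Delta_a(y)$ to $\hat\theta_0$, but $g$ is unknown. We therefore keep the learner away from every index on a path.

Draw independent marks $E_i\sim\mathrm{Bernoulli}(\varrho)$, $i\le N$, with $\varrho=1/(2K)$. Train $\hat g$ on $n_0$ randomly chosen members of the pool $\{i:D_i=1,E_i=0\}$. Add to $\hat g$ its mean residual on the rest of the pool, and call the result $\tilde g$. Let $O$ be the event that the pool has more than $n_0$ members and that $\sum_iE_i\tilde g(X_i)^2\le LN$.

Let $\Delta_a^E$ be (1) with $\xi_i$ and $D_j$ replaced by $E_i\xi_i/\varrho$ and $E_jD_j/\varrho$. Define
$$\hat\Delta_a=\mathbb E_*\big[1_O\,\Delta_a^E(Y-\tilde g(X))\big],$$
where $\mathbb E_*$ averages over the marks and the choice of training set. Averaging over splits in this way follows Sanguiao Sande and Zhang (2021).

### 2.3. Asymptotic inference for the mean

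For $i\in I_k$, let $\hat y_i$ be $Y_i-\hat g^{(-k)}(X_i)$ centered at its average over $I_k$. Let $\Gamma_a$ be the symmetric matrix defined by
$$w^\top\Gamma_aw/N=n\,\mathrm{Var}_DT_a(w).$$
It depends only on the covariates. With $S_Y^2$ the labeled sample variance, put
$$\hat S_a=\frac1N\Big\{\sum_{i\ne j}(\Gamma_a)_{ij}\frac{D_iD_j}{\pi^2}\hat y_i\hat y_j+\sum_i(\Gamma_a)_{ii}\frac{D_i}{\pi}\hat y_i^2\Big\},$$
$$\hat V_a=\tau_nS_Y^2+\Big(\frac nN-\tau_n\Big)\frac1n\sum_{i\le n}\hat y_i^2+\hat S_a.$$

To break near ties, let $U_0=0$ and let $U_a$, $a>0$, be independent uniform variables on $[0,1]$. Our estimator and its variance estimate are
$$\hat a=\arg\min_a\{\hat S_a+U_a/L\},\qquad \hat\theta=\hat\theta_0+\hat\Delta_{\hat a},\qquad \hat V=\hat V_{\hat a}.$$
If $p>(1-1/L)N$ or $n'>n$, we make no correction. In that case $\hat\theta=\hat\theta_0$ and $\hat V=\tau_nS_Y^2+(1-\tau_n)n^{-1}\sum_i\hat y_i^2$.

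The confidence interval is $\hat\theta\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$.

## 3. ASYMPTOTIC THEORY

**Condition 1.** For constants $c,C_0>0$, we have $\mathbb E|Y|^{2+c}\le C_0$ and $\sup_{\|w\|=1}\mathbb E|w^\top Z|^{2+c}\le C_0$. Also $\liminf\mathrm{Var}\,Y>0$.

**Condition 2.** There is a deterministic $g$, with $\mathbb Eg(X)=\theta$ and $\mathbb E|g(X)|^{2+c}\le C_0$, such that the learner trained on $n_0$ pairs satisfies $\mathrm{Var}_X\{\hat g(X)-g(X)\}=o_P(1)$.

**Condition 3.** For some $\gamma<\infty$ with $\tau\gamma<1$, we have $\|Z\|^2/n\le\gamma+o_P(1)$. If $\tau>0$, then $\gamma=\gamma_0$.

Condition 1 consists of the moment assumptions of Zhang and Bradic and nondegeneracy. In Condition 2 the limit is arbitrary, and a constant learner always qualifies.

When $m\gg n$, Condition 3 only bounds the radius of the design. When $m\asymp n$, it says that $\|Z\|^2=p+o_P(n)$. It holds automatically if $p=o(n)$.

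Let $\sigma^2>0$, $\delta^2$ and $\sigma_Y^2$ be constants such that
$$\mathbb E\varepsilon^2\to\sigma^2,\qquad \limsup\mathbb E\ell(X)^2\le\delta^2,\qquad \limsup\mathrm{Var}\,Y\le\sigma_Y^2. \tag{2}$$
For a linear learner with limiting slope $\beta$, we have $\mathbb E\varepsilon^2=\sigma_\varepsilon^2$ and $\mathbb E\ell^2=(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)$.

For $\gamma<\infty$ with $\tau\gamma<1$, let $e$ be the unique root in $[0,\delta^2]$ of
$$\gamma(\delta^2-e)\{\sigma^2+(1-\tau)e\}=(1-\tau\gamma)\delta^2e. \tag{3}$$
For all other $\gamma$, let $e=\delta^2$. Define
$$V^*(\gamma)=\tau\sigma_Y^2+(1-\tau)(\sigma^2+e).$$
Below, $\kappa_0>0$ is a constant that depends only on $c$ and $C_0$.

**Theorem 1.** *Let Conditions 1 and 2 and (2) hold. If $\tau>0$ and $\kappa_0\le\tau\gamma_0<1$, assume also Condition 3.*

*(a) For every sufficiently large fixed $L$,*
$$\frac{\sqrt n(\hat\theta-\theta)}{\hat V^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \hat V\le\tau\,\mathrm{Var}\,Y+(1-\tau)\mathbb Ey^2+o_P(1).$$

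*(b) Under Condition 3, for every $\eta>0$ there is an $L_0$ such that, for each fixed $L\ge L_0$,*
$$\hat V\le V^*(\gamma)+\eta+o_P(1).$$
*The number $L_0$ depends only on $\eta,\tau,\gamma,\sigma,\delta,c$ and $C_0$.*

### 3.1. Efficiency

The bound in (a) is the asymptotic variance of $\hat\theta_0$. For a consistent linear learner it equals $\sigma_\varepsilon^2+\tau b^2$. When $m\gg n$, part (a) requires nothing of the design beyond Condition 1, whatever the dimension.

Part (b) lowers the variance by $(1-\tau)(\delta^2-e)$, which is positive whenever $\delta>0$. As an example, take $\hat g=0$, $m\gg n$, $\gamma=\gamma_0=1/2$ and $\sigma^2=\delta^2=1$. The sample mean has asymptotic variance $2$. Least-squares adjustment also has variance $\sigma^2/(1-\gamma)=2$, even for Gaussian data. In contrast, $V^*=\sqrt2$.

### 3.2. Optimality

Suppose that $\sigma_Y^2\ge\sigma^2+\delta^2$, and put $b_0=(\sigma_Y^2-\sigma^2-\delta^2)^{1/2}$. Take the known function $\hat g(x)=b_0x_1$ as the learner. Let $\mathcal P_n$ be the set of jointly Gaussian laws of $(X,Y)$ for which
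$$|\theta|\le n^{-1/4},\qquad \mathbb E\varepsilon^2=\sigma^2,\qquad \mathbb E\ell^2\le\delta^2,\qquad \mathrm{Var}\,Y\le\sigma_Y^2.$$
These laws satisfy Conditions 1 and 2. They satisfy Condition 3 with $\gamma=\gamma_0$ whenever $\gamma_0<\infty$ and $\tau\gamma_0<1$.

**Theorem 2.** *(a) For every sequence of estimators $\tilde\theta$, possibly randomized, and every $t>0$,*
$$\limsup_n\ \inf_{P\in\mathcal P_n}P\big(\sqrt n|\tilde\theta-\theta|\le t\big)\le\mathbb P\big(|\mathcal N(0,V^*(\gamma_0))|\le t\big).$$

*(b) Let $\tau=0$ and $0<\gamma_0<\gamma<\infty$. The same bound holds with $V^*(\gamma)$ over a class of non-Gaussian laws that satisfy Conditions 1–3 and (2) uniformly, with $\hat g=0$.*

Theorem 1 holds along every sequence of laws that satisfies its conditions. The two theorems therefore identify $V^*$ as the minimax variance.

In particular, among designs with $\|Z\|^2=p+o_P(n)$, misspecification, heteroscedasticity and dependence between coordinates cost nothing relative to the Gaussian linear model. When $m\gg n\asymp p$, the worst case is governed by the radius of the design rather than its dimension. Finally, the oracle variance $\tau\sigma_Y^2+(1-\tau)\sigma^2$ is unattainable once both $\delta$ and $\gamma_0$ are positive.

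## 4. DISCUSSION

Consistency of the slope can be removed from semi-supervised inference for the mean, and equation (3) gives the exact cost of removing it.

The results have several limits. The estimator uses high-order sums and an average over splits, so it establishes attainability but is not a practical algorithm. We require the learner to have a limit, although the limit may be wrong. The lower bound allows ill-conditioned covariances, and prior knowledge of $\Sigma$ may help when $\tau>0$. For $\tau>0$, we have not found the optimal variance for designs whose norm does not concentrate. We also do not address the results of Zhang and Bradic on estimating $\mathrm{Var}\,Y$.

## APPENDIX A. PROOFS OF THE MAIN RESULTS

We may assume $c\le2$. Put $q=1+c/2$. The integer $L$ is fixed, and constants $C$ may depend on it unless stated otherwise. We pass to subsequences freely. Write
$$\tau_L=\lim n/N=\max(\tau,1/L),\qquad v=\mathrm{Var}\,\xi_i=(1-\pi)/\pi,\qquad z_i=(1,Z_i^\top)^\top.$$
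We attach unobserved responses to the unlabeled units, and regard $y$, $\ell$ and $\varepsilon$ as vectors in $\mathbb R^N$.

Call $w\in\mathbb R^N$ *tame* if $N^{-1}\sum_i|w_i|^{2+c}=O_P(1)$. The vector $y$ is tame, and tame vectors satisfy $\|w\|_\infty=o_P(\sqrt N)$. For tame $w$, Hölder's inequality gives
$$0\le c_i\le C\ \text{ and }\ \sum_ic_i=o_P(N)\quad\Longrightarrow\quad\sum_ic_iw_i^2=o_P(N). \tag{4}$$

Call a matrix *negligible* if its Frobenius norm is $o_P(\sqrt N)$. The matrix $G$ is symmetric with nonnegative entries, and its row sums are $H_{ii}(1-H_{ii})\le1/4$. Hence $\|F\|\le1$ and $\|B_a\|\le C$, and both $G$ and $F$ preserve tameness.

We use the inequality of von Bahr and Esseen (1965): martingale differences satisfy $\mathbb E|\sum_id_i|^q\le2\sum_i\mathbb E|d_i|^q$. It has the following consequence.

**(C)** If a statistic of $N$ independent rows changes by $O(1/N)$ in $L_q$ when any one row is deleted, then its $L_q$ distance from its mean is $O(N^{1/q-1})$.

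### A.1. The hat matrix

The next proof combines a leave-one-out resolvent argument (see Bai and Silverstein, 2010) with the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 1.** *Let $p\le N$. Suppose that either $\limsup p/N<\kappa_0$, or $\|z_1\|^2/N\le\kappa+o_P(1)$ for some $\kappa<1$.*

*(i) There are $c_0,\eta_0>0$ such that, for any prescribed set of at least $(1-\eta_0)N$ rows, $\sum z_iz_i^\top\succeq c_0NI$ with probability tending to one. In the first case, $c_0$ depends only on $c$ and $C_0$.*

*(ii) The vector $H^\circ y$ is tame, and $\sum_{i,j}|H^\circ_{ij}|^{2+c}=O_P(N^{1-c/2})$.*

*(iii) In the second case, put $\vartheta=0$ if $p/N\to\kappa$, and $\vartheta=\kappa$ otherwise. Then*
$$\kappa-\vartheta-o_P(1)\le H_{11}\le\kappa+o_P(1),$$
$$|\varepsilon^\top H\varepsilon/N-\kappa\sigma^2|\le\vartheta\sigma^2(1+c_0^{-1/2})+o_P(1).$$

*Proof.* **A resolvent bound in the second case.** Fix $\lambda>0$. Let $M=(N^{-1}\sum_iz_iz_i^\top+\lambda I)^{-1}$, and let $M_i$ omit row $i$. Put $\bar M=\mathbb EM_1$ and $t_i=z_i^\top M_iz_i/N$.

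For a unit vector $w$,
$$0\le w^\top(M_i-M)w\le(w^\top M_iz_i)^2/N,$$
and the right side is $O(1/N)$ in $L_q$, uniformly in $w$. Thus $\|\mathbb EM-\bar M\|\to0$, and (C) gives $\sup_{\|w\|=1}\mathbb E|w^\top(M_1-\bar M)w|\to0$. Since $z_1$ is independent of $M_1$,
$$t_1=z_1^\top\bar Mz_1/N+o_P(1).$$

Let $x$ be the largest eigenvalue of $\bar M$, with unit eigenvector $w$. The identities $I=\lambda M+N^{-1}\sum_iMz_iz_i^\top$ and $Mz_i=M_iz_i/(1+t_i)$ give
$$1=\lambda x+\mathbb E\frac{(w^\top M_1z_1)(z_1^\top w)}{1+t_1}+o(1).$$
The numerator is bounded in $L_q$. We may therefore replace $t_1$ by $z_1^\top\bar Mz_1/N$, and then replace $M_1$ by $\bar M$ using independence. Since $z_1^\top\bar Mz_1/N\le\kappa x+o_P(1)$, we get $1\ge x/(1+\kappa x)-o(1)$. Thus $x\le(1-\kappa)^{-1}+o(1)$, and
$$t_1\le\frac{\kappa}{1-\kappa}+o_P(1),\qquad \frac{\operatorname{tr}M}{p}\le\frac1{1-\kappa}+o_P(1). \tag{5}$$

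**Part (i).** Let $\psi(x)=\min(|x|,1)$. By the Paley–Zygmund inequality, $\mathbb E\psi(w^\top z_1)\ge c_1>0$ for all unit $w$, where $c_1$ depends only on $c$ and $C_0$. Consider $N_2$ rows and a fixed set $\mathcal W$ of unit vectors. Symmetrization, contraction and the bounded-differences inequality give
$$\inf_{w\in\mathcal W}\frac1{N_2}\sum_i\psi(w^\top z_i)\ge c_1-\frac4{N_2}\mathbb E\sup_{w\in\mathcal W}\Big|w^\top\sum_i\epsilon_iz_i\Big|-o_P(1), \tag{6}$$
where the $\epsilon_i$ are independent random signs.

Set $\kappa_0=(c_1/8)^2$. In the first case, use all rows and the whole sphere. The expectation in (6) is at most $\sqrt{Np}$. Cauchy–Schwarz then gives $\sum_iz_iz_i^\top\succeq(c_1^2/4)NI$ with probability tending to one.

In the second case, split off $N_1=\lceil(1+\kappa)N/2\rceil$ rows, with second-moment matrix $\hat\Sigma_1$. The bound (5) applies to them with $2\kappa/(1+\kappa)<1$ in place of $\kappa$. Condition on these rows, and apply (6) to the others with
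$$\mathcal W=\{w:\|w\|=1,\ w^\top\hat\Sigma_1w\le\lambda\}.$$
On this set $w^\top(\hat\Sigma_1+\lambda I)w\le2\lambda$. The expectation in (6) is therefore at most $\{2\lambda N_2\operatorname{tr}(\hat\Sigma_1+\lambda I)^{-1}\}^{1/2}$.

By (5), the right side of (6) is at least $c_1-C\sqrt\lambda-o_P(1)$, with $C$ independent of $\lambda$. Choose $\lambda$ so that $C\sqrt\lambda<c_1/2$. On $\mathcal W$, the second group of rows gives $\sum(w^\top z_i)^2\ge c_1^2N_2/4$. Off $\mathcal W$, the first group gives at least $\lambda N_1$.

Both hypotheses persist when $N$ is replaced by $(1-\eta_0)N$ for small $\eta_0\le1/2$. This proves (i), with $c_0=c_1^2/8$ in the first case.

**Part (ii).** Put $S_{-i}=\sum_{j\ne i}z_jz_j^\top$. Partition the rows into finitely many blocks of size at most $\eta_0N$, and apply (i) to their complements. With probability tending to one, the events $\{S_{-i}\succeq c_0NI\}$ then hold for all $i$ simultaneously.

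On the $i$th event, for $j\ne i$ and any vector $w$,
$$H_{ij}=(1-H_{ii})z_i^\top S_{-i}^{-1}z_j,\qquad \Big\|S_{-i}^{-1}\sum_{j\ne i}z_jw_j\Big\|^2\le\frac{\sum_{j\ne i}w_j^2}{c_0N}.$$
Condition on the other rows and use Condition 1. Taking $w=y$ bounds the $(2+c)$th moment of $(H^\circ y)_i$ on this event. Taking a coordinate vector bounds that of $\sqrt NH_{ij}$. Summation and Markov's inequality prove (ii).

**Part (iii).** Let $(H_\lambda)_{ij}=z_i^\top Mz_j/N$. By (i), $\|H-H_\lambda\|\le\lambda/c_0$ with probability tending to one. Since $(H_\lambda)_{11}=t_1/(1+t_1)$, the upper bound on $H_{11}$ follows from (5) as $\lambda\downarrow0$. If $p/N\to\kappa$, then $\mathbb EH_{11}=\mathbb E\operatorname{rank}(H)/N\to\kappa$, which forces $H_{11}\to\kappa$ in probability. Otherwise the lower bound is trivial.

Next,
$$\varepsilon^\top(I-H_\lambda)\varepsilon=\min_\beta\Big\{\sum_i(\varepsilon_i-z_i^\top\beta)^2+\lambda N\|\beta\|^2\Big\}.$$
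Let $\beta_i$ be the minimizer without row $i$, so that $\|\beta_i\|^2\le\sum_{j\ne i}\varepsilon_j^2/(\lambda N)$. Adding row $i$ raises the minimum by at most $(\varepsilon_i-z_i^\top\beta_i)^2$, which is bounded in $L_q$. By (C) and the leave-one-out residual formula,
$$\varepsilon^\top(I-H_\lambda)\varepsilon/N=\mathbb E[\{1-(H_\lambda)_{11}\}\zeta]+o_P(1),\qquad \zeta=\varepsilon_1(\varepsilon_1-z_1^\top\beta_1).$$

The variable $\zeta$ is bounded in $L_q$. Its mean tends to $\sigma^2$, because $\mathbb E\varepsilon_1z_1=0$. By (i), $\mathbb E\|\beta_1\|\le\sigma c_0^{-1/2}+o(1)$, so $\mathbb E|\zeta|\le\sigma^2(1+c_0^{-1/2})+o(1)$. Finally, $|(H_\lambda)_{11}-\kappa|\le\vartheta+\lambda/c_0+o_P(1)$. Combining these facts and letting $\lambda\downarrow0$ proves (iii). ∎

### A.2. Path sums

Let $M^1,\dots,M^{k-1}$ be matrices whose rows and columns have bounded Euclidean norms. Summing out end indices one at a time shows that, for any position $t$,
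$$\sum_{i_1,\dots,i_k}\prod_l(M^l_{i_li_{l+1}})^2\,w_{i_t}^2=\sum_ic_iw_i^2,\qquad 0\le c_i\le C,\qquad \sum_ic_i\le C\min_l\|M^l\|_F^2. \tag{7}$$

Write $B=B_a$ and $r=(I+B)y$. Substituting $D_j/\pi=1+\xi_j$ in (1) gives
$$NT_a(y)=\sum_{k=1}^{L+1}\ \sum_{i_1,\dots,i_k}f_k(i_1,\dots,i_k)\,\xi_{i_1}\cdots\xi_{i_k}.$$
The array $f_k$ vanishes unless its indices are distinct, and in that case
$$f_k=\prod_{l<k}B_{i_li_{l+1}}\times\begin{cases}r_{i_k}-\sum_{l<k}B_{i_ki_l}y_{i_l},&k\le L,\\ y_{i_k},&k=L+1.\end{cases} \tag{8}$$
Let $f^\varsigma$ denote $f$ with its arguments permuted by $\varsigma$. Then
$$S_a:=n\,\mathrm{Var}_DT_a(y)=\frac n{N^2}\sum_kv^k\sum_\varsigma\langle f_k,f_k^\varsigma\rangle. \tag{9}$$

**Lemma 2.** *Let $y$ and $B$ be deterministic, where $B$ is any matrix with zero diagonal and $\|B\|\le C$. The corresponding $T(y)$ and $\Delta(y)$ have mean zero and variance at most $C\|y\|^2/N^2$. If moreover $\|y\|^2=O(N)$ and $\|y\|_\infty+\|r\|_\infty=o(\sqrt N)$, then the Lévy distance between the law of $\sqrt nT(y)$ and $\mathcal N(0,n\mathrm{Var}_DT(y))$ tends to zero.*

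*Proof.* By (7), $\|f_k\|\le C\|y\|$, which gives the variance bounds.

For $k\ge2$, split the $k$ positions into two nonempty groups and regard $f_k$ as a matrix. We claim that its operator norm is at most $C(\|y\|_\infty+\|r\|_\infty)$.

Some edge of the path joins the two groups. Start from this edge, which has norm $\|B\|$, and attach the remaining indices one at a time. Each attachment multiplies the norm by at most $\|B\|$. To see this, suppose that $j$ is attached to an index $i$ in the group $I$, and let $x,x'$ be test arrays. If $j$ joins the other group $J$, then
$$\Big|\sum_j\sum_{I,J}f(I,J)B_{ij}x(I)x'(J,j)\Big|\le\|f\|_{\rm op}\sum_j\|B_{\cdot j}\,x\|\,\|x'(\cdot,j)\|\le\|f\|_{\rm op}\|B\|\|x\|\|x'\|,$$
where $B_{\cdot j}\,x$ is the array $I\mapsto B_{ij}x(I)$. If $j$ joins $I$, apply Cauchy–Schwarz to $\sum_jB_{ij}x(I,j)$.

Multiplication by a factor $M_{i_li_{l'}}$ on two existing indices also costs at most $\|M\|$. Within one group it is a diagonal scaling. Across the groups, write $M_{ij}=\sum_hM_{ih}1\{h=j\}$ and repeat the displayed estimate. This handles the extra factors in (8), and also the distinctness indicator $\prod_{l<l'}(1-I_{i_li_{l'}})$. The factor $r$ or $y$ is a diagonal scaling, so the claim follows.

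Thus the symmetrized arrays $\sqrt n\,v^{k/2}f_k/N$ have bounded norms, and all their matrix forms have operator norm $o(1)$. Their contractions vanish in the limit, since $\|AA^\top\|_F\le\|A\|\|A\|_F$. Their maximal influences $\max_i\|f(i,\cdot)\|^2$ vanish as well, including for $k=1$.

We now use two known results.

- Multiple Wiener integrals of fixed orders, with convergent covariances and vanishing nontrivial contractions, are jointly asymptotically normal (Nualart and Peccati, 2005; Peccati and Tudor, 2005).
- Consider a unit-variance multilinear polynomial of bounded degree in independent standardized variables with bounded third moments. If its maximal influence tends to zero, so does its Kolmogorov distance from the same polynomial in Gaussian variables (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1).

The variables $\xi_i/\sqrt v$ are uniformly bounded, so these results prove the lemma along subsequences with positive limiting variance. If the variance tends to zero, the conclusion is immediate. ∎

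In the rest of this subsection, assume the hypotheses of Lemma 1. We first simplify (8) for $a>0$. Put $u=y-aH^\circ y$.

By Lemma 1(ii), $u$ is tame and $G$ is negligible. Hence $F-I$, $B+aH^\circ$ and $B\circ B$ are negligible. Moreover, $r=Fu-d\circ y$, where $d$ is the diagonal of $(F-I)(I-aH^\circ)$. The entries of $d$ are bounded and $\|d\|=o_P(\sqrt N)$. So $r$ is tame, and $\|r-Fu\|=o_P(\sqrt N)$ by (4).

The term of (8) that contains $B_{i_ki_l}y_{i_l}$ has squared norm $\sum_ic_iy_i^2$, with $c_i\le C$ and
$$\sum_ic_i\le C\operatorname{tr}\{(B\circ B)^{k-l+1}\}\le C\|B\circ B\|_F^2=o_P(N).$$
By (4) and (7), formula (9) therefore holds up to $o_P(1)$ with
$$f_k=1\{\text{distinct}\}\prod_{l<k}(-aH^\circ_{i_li_{l+1}})\,w_{i_k},\qquad w=\begin{cases}Fu,&k\le L,\\y,&k=L+1.\end{cases} \tag{10}$$

The vector $\mathbf S=(S_a)_a$ is random. The next lemma allows us to studentize without showing that it concentrates.

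**Lemma 3.** *Let $\phi_n(X,Y)$ be centered, with bounded $(2+c)$th moments. Put $W_n=N^{-1/2}\sum_{i\le N}\phi_n(X_i,Y_i)$. In every joint weak limit, $\mathbf S$ and $W_n$ are independent.*

*Proof.* By truncation in $L_2$, we may assume $|\phi_n|\le R$. Let $P'=(1+\phi_n/\sqrt N)P$. A sample from $P'$ arises by replacing each row, independently with probability $R/\sqrt N$, by a draw from $(1+\phi_n/R)P\le2P$.

Let $\mathcal I$ be the set of replaced rows, so that $|\mathcal I|=O_P(\sqrt N)$. Primes refer to the new sample. The likelihood ratio has bounded second moment, so by contiguity the reduction (10) holds for both samples. We show that $\mathbf S'-\mathbf S=o_P(1)$.

The two column spaces share a subspace of codimension at most $|\mathcal I|$ in each. Hence $\|H-H'\|_F^2\le2|\mathcal I|$.

Let $\beta^-$ be the least-squares coefficient of $y$ on $z$ outside $\mathcal I$. By Lemma 1(i), $\|\beta^-\|=O_P(1)$. Given $\mathcal I$, the rows in $\mathcal I$ are independent of $\beta^-$. In either sample, therefore,
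$$\sum_{i\in\mathcal I}\{y_i^2+(z_i^\top\beta^-)^2\}=O_P(\sqrt N).$$
Replacing $y_i$ by $z_i^\top\beta^-$ on $\mathcal I$ produces a vector whose projection is $(z_i^\top\beta^-)_{i\le N}$. It follows that
$$\|y-y'\|+\|Hy-H'y'\|=o_P(\sqrt N).$$
Applying (4) to the diagonal terms gives $\|u-u'\|=o_P(\sqrt N)$.

Also, $\sum_{i,j}|G_{ij}-G'_{ij}|\le2\sqrt N\|H-H'\|_F=o_P(N)$. For tame $w$, Cauchy–Schwarz and (4) give
$$\|(G-G')w\|^2\le C\sum_{i,j}|G_{ij}-G'_{ij}|w_j^2=o_P(N).$$
Telescoping the powers of $G$ yields $\|Fu-F'u'\|=o_P(\sqrt N)$. By (4) and (7), the arrays (10) for the two samples differ by $o_P(\sqrt N)$. Thus $\mathbf S'-\mathbf S=o_P(1)$, the case $a=0$ being immediate.

Now take a subsequence along which $(\mathbf S,W_n)$ converges to $(\mathbf S_\infty,W)$, with $W\sim\mathcal N(0,\omega^2)$. Apply the preceding argument to $t\phi_n$. The likelihood ratio is uniformly integrable and equals $\exp\{tW_n-t^2\omega^2/2+o_P(1)\}$. For bounded Lipschitz $h$ we obtain
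$$\mathbb E[h(\mathbf S_\infty)e^{tW}]=\mathbb Eh(\mathbf S_\infty)\,e^{t^2\omega^2/2}\qquad\text{for all real }t.$$
This proves independence. ∎

**Lemma 4.** *In the setting of Lemma 1(iii), for $a>0$ put*
$$s=\frac{1-\tau_L}{\tau_L}a^2\kappa(1-\kappa+\vartheta),\qquad \rho=\{1-a(1-\kappa)\}^2\delta^2+\sigma^2\{1+a^2\kappa(1-\kappa)\}.$$
*Then*
$$\frac{S_a}{1-\tau_L}\le(\rho+C'\vartheta)\Big\{\sum_{j=0}^{L-1}s^j+\sum_{j=1}^{L-1}\Big(\frac{a^2}{\sqrt L}\Big)^j\Big\}+2s^L(\sigma^2+\delta^2)+o_P(1),$$
*where $C'$ depends only on $\sigma$, $\delta$, $c_0$ and an upper bound for $a$.*

*Proof.* We evaluate the terms of (9) using (10).

*The identity permutation.* By Lemma 1(iii) and exchangeability, the row sums of $G$ are at most $\kappa(1-\kappa+\vartheta)$, up to bounded errors whose average is $o_P(1)$. Iterating this bound and using (4),
$$v^{k-1}\|f_k\|^2\le(va^2)^{k-1}\mathbf 1^\top G^{k-1}(w\circ w)\le s^{k-1}\|w\|^2+o_P(N).$$

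*The reversal, for $k\ge2$.* Tuples with a repeated index have total $G$-weight at most $C\sum_{j=2}^k\operatorname{tr}G^j=o_P(N)$. By (4), the inner product is
$$a^{2(k-1)}w^\top G^{k-1}w+o_P(N).$$
For $1\le j<L$,
$$\|G^jF\|\le\sup_x|x|^je^{-L^4x^2}\le(j/L^4)^{j/2}\le L^{-3j/2}.$$
Eventually $v\le L$. So for $k\le L$, the reversal term multiplied by $v^{k-1}$ is at most $(a^2/\sqrt L)^{k-1}\|u\|^2+o_P(N)$. For $k=L+1$, we bound it by the identity term using Cauchy–Schwarz.

*All other permutations.* The two undirected paths differ, so some edge of the first is absent from the second. Keep that factor. In both arrays, truncate every other matrix entry at $R/\sqrt N$, and truncate the entries of $w$ at $R$. By (7), Hölder's inequality and Lemma 1(ii), this changes the inner product by at most $\eta_RO_P(N)$. Here $\eta_R\to0$ as $R\to\infty$, and the $O_P(N)$ factor does not depend on $R$.

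Fix all indices except the two joined by the retained edge. No other factor joins these two, and their distinctness is enforced by the zero diagonal. The sum over them is therefore a bilinear form in $H^\circ$, bounded by $CNR^2(R/\sqrt N)^{2k-3}$. Summing over the other $k-2$ indices gives $C_R\sqrt N$. These permutations thus contribute $o_P(N)$.

*The norm of $u$.* We have
$$u=(1+a\kappa)(I-H)y+\{1-a(1-\kappa)\}Hy+a\big((H_{ii}-\kappa)y_i\big)_i.$$
Here $(I-H)y=(I-H)\varepsilon$ and $\|Hy\|^2=\|\ell\|^2+2\ell^\top\varepsilon+\varepsilon^\top H\varepsilon$. Lemma 1(iii), (4) and the law of large numbers give
$$\frac{\|u\|^2}N\le(1+a\kappa)^2(1-\kappa)\sigma^2+\{1-a(1-\kappa)\}^2(\delta^2+\kappa\sigma^2)+C'\vartheta+o_P(1).$$
The first two terms sum to $\rho$. The lemma follows from $\|Fu\|\le\|u\|$ and $nv/N\to1-\tau_L$. ∎

### A.3. Proof of Theorem 1

**Step 1: the uncorrected estimator.** Condition on each training set and apply Chebyshev's and Markov's inequalities. Condition 2 gives
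$$\hat\theta_0-\theta=\frac1{n+m}\sum_{i\le n+m}\{g(X_i)-\theta\}+\frac1n\sum_{i\le n}y_i+o_P(n^{-1/2}), \tag{11}$$
$$\sum_{i\le n}(\hat y_i-y_i)^2=o_P(n). \tag{12}$$
If $\gamma_0=\infty$ or $\tau\gamma_0\ge1$, then eventually no correction is made. Part (a) then follows from (11), (12) and Lyapunov's theorem.

In the remaining cases Lemma 1 applies for large $L$. If $\tau\gamma_0<\kappa_0$, then $p/N\to\tau_L\gamma_0<\kappa_0$. Under Condition 3, we may take $\kappa=\tau_L\gamma<1$. That condition also gives $\gamma_0\le\gamma$, because $\|Z\|^2/(p-1)$ has mean one and is bounded in $L_q$. For large $L$, the correction is thus made with probability tending to one.

**Step 2: removing the learner from the correction.** The indices in (1) are distinct, so $\mathbb E_*\Delta_a^E(y)=\Delta_a(y)$. Hence
$$\hat\Delta_a-\Delta_a(y)=\mathbb E_*[1_O\Delta^E_a(g-\tilde g)]-\mathbb E_*[1_{O^c}\Delta^E_a(y)].$$

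The pool has $n_0+n/(2K)+o_P(n)$ members. Condition 2 and the recentering give $\mathbb E_X(\tilde g-g)^2=o_P(1)$. The marked rows are independent of the pool, so
$$Q_n:=N^{-1}\sum_iE_i(\tilde g-g)^2(X_i)=o_P(1).$$
Thus $\mathbb P(O)\to1$ once $L>1+\sup_n\mathbb Eg^2$. The variable $1_OQ_n$ is at most $2L+2N^{-1}\sum_ig(X_i)^2$, which is uniformly integrable. Hence $\mathbb E1_OQ_n\to0$.

Condition on the data, the marks, the training set and the $D_i$ with $E_i=0$. This fixes $\tilde g$ and $O$. The statistic $\Delta_a^E(w)$ involves only the remaining $D_i$. It has the form (1), with matrix $\operatorname{diag}(E/\varrho)B_a$ and vector $E\circ w/\varrho$. Lemma 2 and Cauchy–Schwarz give
$$\sqrt n\,\mathbb E|\hat\Delta_a-\Delta_a(y)|\le C(\mathbb E1_OQ_n)^{1/2}+C\,\mathbb P(O^c)^{1/2}\to0.$$

The number $n'$ is independent of the data and $n'/n\to1$ in probability. Therefore
$$n^{-1}\sum_{i\le n}y_i=(N\pi)^{-1}\sum_iD_iy_i+o_P(n^{-1/2}).$$
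Combining this with (11), for each $a$,
$$\hat\theta_0+\hat\Delta_a-\theta=A_n+T_a(y)+o_P(n^{-1/2}), \tag{13}$$
where
$$A_n=\frac1{n+m}\sum_{i\le n+m}\{g(X_i)-\theta\}+\frac1N\sum_{i\le N}y_i.$$
Along a subsequence, Lyapunov's theorem gives $\sqrt nA_n\xrightarrow{d}\mathcal N(0,V_A)$, with
$$V_A=\lim\{\tau\mathrm{Var}\,Y+(\tau_L-\tau)\mathbb Ey^2\}>0.$$

**Step 3: variance estimation and selection.** By Lemma 2, $\|\Gamma_a\|\le C$. By (12), replacing $\hat y$ with $y$ changes $\hat S_a$ by $o_P(1)$. The resulting statistic has conditional mean $S_a$. Expanding it in the $\xi_i$ bounds its conditional variance by
$$\frac C{N^2}\Big\{\sum_{i\ne j}(\Gamma_a)_{ij}^2y_i^2y_j^2+\sum_iy_i^2(\Gamma_a^\circ y)_i^2+\sum_iy_i^4\Big\}\le\frac{C\|y\|_\infty^2\|y\|^2}{N^2}=o_P(1).$$
Hence $\hat S_a=S_a+o_P(1)$ and $\hat V_a=V_A+S_a+o_P(1)$.

Let $\bar a$ minimize $S_a+U_a/L$. Given the data, each difference of two such criteria has a density bounded by $L$. Therefore $\mathbb P(\hat a=\bar a)\to1$. By construction,
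$$S_{\bar a}\le S_0,\qquad S_{\bar a}\le\min_aS_a+1/L. \tag{14}$$

**Step 4: part (a).** Condition on the relabeled data and the $U_a$. This fixes $A_n$, $\mathbf S$ and $\bar a$. Since $y$ and $r$ are tame, Lemma 2 shows that the conditional law of $\sqrt nT_{\bar a}(y)$ is within $o_P(1)$ of $\mathcal N(0,S_{\bar a})$.

By Lemma 3, $\sqrt nA_n$ is asymptotically independent of $\mathbf S$ and the $U_a$; its terms with $i>N$ are exactly independent of them. It is therefore asymptotically independent of $S_{\bar a}$. By (13), every weak limit of the studentized statistic has the form
$$\frac{V_A^{1/2}\zeta_1+S^{1/2}\zeta_2}{(V_A+S)^{1/2}},$$
where $\zeta_1,\zeta_2$ are standard normal and $\zeta_1,\zeta_2,S$ are independent. This law is $\mathcal N(0,1)$. The variance bound follows from (14) and $S_0=(1-\tau_L)\mathbb Ey^2+o_P(1)$.

**Step 5: part (b).** If $\delta=0$, part (a) suffices. Otherwise put $\alpha=1-e/\delta^2>0$. Apply Lemma 4 with $\kappa=\tau_L\gamma$, at the grid point nearest to $\alpha/(1-\tau\gamma)$, and let $L\to\infty$.

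If $\tau>0$, then $\vartheta=0$. If $\tau=0$, then $\vartheta\le\gamma/L$, and the first case of Lemma 1 supplies a $c_0$ that does not depend on $L$. In both cases $C'\vartheta\to0$, and
$$s\to s_*=\frac{\alpha^2(1-\tau)\gamma}{1-\tau\gamma},\qquad \rho\to\rho_*=(1-\alpha)^2\delta^2+\sigma^2\Big(1+\frac{\alpha^2\tau\gamma}{1-\tau\gamma}\Big).$$

Equation (3) reads $\alpha\gamma\{\sigma^2+(1-\tau)e\}=(1-\tau\gamma)e$. Hence
$$\rho_*+s_*(\sigma^2+e)=\sigma^2+e^2/\delta^2+\alpha e=\sigma^2+e.$$
Since $\rho_*>0$, we have $s_*<1$ and $\rho_*/(1-s_*)=\sigma^2+e$. The deterministic bound in Lemma 4 therefore tends to $\sigma^2+e$.

Finally, $V_A\le\tau\sigma_Y^2+(\sigma^2+\delta^2)/L$. Together with (14), this proves (b), including the stated dependence of $L_0$. ∎

### A.4. Proof of Theorem 2

We construct a prior under which the posterior is essentially that of the $g$-prior of Zellner (1986). The use of the triangular group to handle an unknown covariance goes back to James and Stein (1961).

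In this proof $N=n+m$ and $\nu=N-1$. Suppose first that $\delta>0$, that $\gamma=\gamma_0\in(0,\infty)$, and that $\tau\gamma<1$. Put $d=p-2$, fix $0<\delta_1<\delta$, and let $s=\nu\delta_1^2/d$. Consider the model
$$X=\mu+(Z^{(1)},T^\top Z'),\qquad Y=\theta+b_0Z^{(1)}+\beta^\top Z'+\varepsilon.$$
Here $(Z^{(1)},Z')\sim\mathcal N(0,I_{d+1})$, the error $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent, and $T$ is upper triangular with positive diagonal.

**Step 1: the prior on $\beta$.** Let $\omega_1,\dots,\omega_d$ be independent, with $\omega_i$ the first coordinate of a uniform unit vector in $\mathbb R^{\nu-i+1}$. Working downward from $i=d$, set
$$\beta_i=\omega_i\Big(s-\sum_{j>i}\beta_j^2\Big)^{1/2}.$$
Then $\|\beta\|^2=s\{1-\prod_i(1-\omega_i^2)\}$, which has mean $sd/\nu=\delta_1^2$. By the Efron–Stein inequality, its variance is at most $3s^2d/(\nu-d)^2=O(1/d)$. So $\|\beta\|^2\to\delta_1^2$ in probability.

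Let $\mathbf Z=QR$ be the QR decomposition of an independent $\nu\times d$ standard Gaussian matrix. By Bartlett's decomposition, $Q$ and the entries of $R$ are independent, with $R_{ii}\sim\chi_{\nu-i+1}$ and $R_{ij}\sim\mathcal N(0,1)$ for $j>i$. In particular, $R_{ii}\omega_i$ is standard normal.

Given the $\omega_j$ and the rows of $R$ with index $j>i$, the coordinate $(R\beta)_i$ is a sum of two independent centered normal variables. Their variances are $s-\sum_{j>i}\beta_j^2$ and $\sum_{j>i}\beta_j^2$. Hence
$$W:=R\beta\sim\mathcal N(0,sI_d),\qquad\text{independently of }Q. \tag{15}$$

**Step 2: reducing the data.** Apply an orthogonal transformation to the $N$ units. Its rows are, in order, the normalized constant vector, $n-1$ contrasts among labeled units, the contrast between the two samples, and $m-1$ contrasts among unlabeled units.

The $\nu$ contrasts of $Z'$ form a standard Gaussian matrix $\mathbf Z=QR$. Denote the rows of $\mathbf Z$ and $Q$ by $z_i^\top$ and $q_i^\top$, and let $Q_1$ be the first $n-1$ rows of $Q$. The data are equivalent to the following quantities:

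- the contrasts of $X^{(1)}$, which are independent of everything below;
- the overall covariate mean $\bar X$;
- $Q$ and $RT$;
- the labeled contrasts of $Y-b_0X^{(1)}$, namely $y_1=Q_1W+\mathcal N(0,\sigma^2I)$;
- $Y^*=\bar Y-b_0(\bar X^{(1)}_{\rm lab}-\bar X^{(1)})=\theta+\Xi$.

In the last item,
$$\sqrt n\,\Xi=\{\tau_n(b_0^2+\|\beta\|^2)\}^{1/2}\zeta_1+(1-\tau_n)^{1/2}q_n^\top W+\sigma\zeta_2, \tag{16}$$
where $\zeta_1,\zeta_2$ are independent standard normal variables, independent of $(\beta,Q,R,y_1)$.

We choose the remaining priors independently. The triangular group is solvable and hence amenable. It therefore has Reiter's property (Paterson, 1988): for each compact set and each $\eta>0$, some compactly supported probability measure moves by at most $\eta$ in total variation under left translation by any element of that set.

For each $n$, use this property to choose the law of $T$ so that the law of $RT$ given $R$ is within $o_P(1)$ of it. Then take $\mu$ uniform on a cube so large that the law of $\bar X$, given $T$ and all the noise variables, is within $o_P(1)$ of the law of $\mu$. Take $\theta$ uniform on $[-n^{-1/4},n^{-1/4}]$. Since $\Xi=O_P(n^{-1/2})$, the law of $Y^*$ given $\Xi$ is within $o_P(1)$ of the law of $\theta$. The resulting prior gives $\mathcal P_n$ probability tending to one.

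Up to $o(1)$ in total variation, $(RT,\bar X,Y^*)$ is therefore independent of $\beta$ and all the noise variables. Write
$$\tilde\theta-\theta=(\tilde\theta-Y^*)+\Xi.$$
Under the approximating law, the first term is a function of $(Q,y_1)$ and independent randomness.

Replacing $\|\beta\|^2$ by $\delta_1^2$ changes (16) by $o_P(1)$. By (15), the resulting variable is Gaussian given $(Q,y_1)$, with variance
$$\sigma^2+\tau_n(b_0^2+\delta_1^2)+(1-\tau_n)e_n,\qquad e_n=q_n^\top(I/s+Q_1^\top Q_1/\sigma^2)^{-1}q_n. \tag{17}$$

**Step 3: the limit of $e_n$.** Put
$$w_i=1/s+1\{i<n\}/\sigma^2,\qquad \Psi=\Big(\sum_{i\le\nu}w_iz_iz_i^\top\Big)^{-1}.$$
Then $e_n=z_n^\top\Psi z_n$. Let $\Psi_i$ omit row $i$, and put $t_i=z_i^\top\Psi_iz_i$ and $\bar t=\operatorname{tr}\Psi$.

The least singular value of a $k\times d$ standard Gaussian matrix is below $\sqrt k-\sqrt d-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\max_i\|\Psi_i\|\le C/d$ with probability tending to one.

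On this event $\bar t\le C$ and $|\operatorname{tr}\Psi_i-\bar t|\le C/d$. Given the other rows, $t_i$ has mean $\operatorname{tr}\Psi_i$ and variance $2\|\Psi_i\|_F^2$. So the expectation of $|t_i-\bar t|$ on this event is $O(d^{-1/2})$, uniformly in $i$. Since $\sum_iw_i=O(d)$,
$$1=\frac1d\sum_i\frac{w_it_i}{1+w_it_i}=\frac1d\sum_i\frac{w_i\bar t}{1+w_i\bar t}+o_P(1).$$

Let $x=\bar t/(1+\bar t/s)$, so that $e_n=x+o_P(1)$. The summand equals $x(1+\sigma^2/s)/(\sigma^2+x)$ for $i<n$, and $x/s$ otherwise. Therefore
$$\delta_1^2=\frac{x(\delta_1^2/\gamma+\tau\sigma^2)}{\sigma^2+x}+(1-\tau)x+o_P(1).$$
The right side is strictly increasing in $x$, and the limiting equation rearranges to (3) with $\delta_1$ in place of $\delta$. Thus $e_n$ converges in probability to the root of that equation.

**Step 4: conclusion of (a).** Among intervals of a given length, a normal law gives most mass to the one centered at its mean. Apply this conditionally with the variance (17), and then let $\delta_1\uparrow\delta$. The limiting variance is
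$$\sigma^2+\tau(b_0^2+\delta^2)+(1-\tau)e=V^*(\gamma),$$
which proves (a) in the present case.

If $\gamma_0=\infty$ or $\tau\gamma_0\ge1$, use only $d=\lfloor\gamma n\rfloor$ coordinates, and make the others independent standard noise. Let $\gamma\uparrow1/\tau$, where $1/0=\infty$. By (3), $e\to\delta^2$, as required.

If $\gamma_0=0$ or $\delta=0$, use $d=0$ and the slope $b=(b_0^2+\delta^2)^{1/2}$ on the first covariate. These laws belong to $\mathcal P_n$ because $(b-b_0)^2\le\delta^2$. Step 2 then gives the variance $\sigma^2+\tau b^2=V^*(\gamma_0)$.

**Step 5: part (b).** Put $\varpi=\gamma_0/\gamma$ and $n_1=\lceil\varpi n+n^{2/3}\rceil$. Let $(X',Y')$ belong to the Gaussian class for sample size $n_1$, with $b_0=0$, with $p-2$ covariates, and with $\theta'=\mathbb EY'$. For an independent $J\sim\mathrm{Bernoulli}(\varpi)$, set
$$X=(J,JX'),\qquad Y=\varpi^{-1/2}JY'.$$

Up to a rotation, the standardized covariate is
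$$\Big(\frac{J-\varpi}{\sqrt{\varpi(1-\varpi)}},\ \varpi^{-1/2}JZ'\Big),$$
where $Z'$ is the standardization of $X'$. Conditions 1–3 therefore hold with $\hat g=0$ and radius $\gamma$. The residual variance is $\sigma^2$, and the explained variance is at most $\delta^2+(1-\varpi)\theta'^2=\delta^2+o(1)$. So (2) holds. Also $\theta=\varpi^{1/2}\theta'$.

With probability tending to one, the new sample can be simulated from $n_1$ labeled and $m$ unlabeled Gaussian observations. Since $p/n_1\to\gamma$ and
$$\sqrt n(\tilde\theta-\theta)=\sqrt{\varpi n}\,(\varpi^{-1/2}\tilde\theta-\theta'),$$
part (a) gives the bound with $V^*(\gamma)$. ∎
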